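\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\DDD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ga}{\mathfrak{a}}
\newcommand{\gb}{\mathfrak{b}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{On endpoint values and the Jacobi differentiation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Orthonormal Jacobi polynomials with parameters $\alpha,\beta>0$, multiplied by
  the square root of their weight, form a basis with a skew-symmetric
  differentiation matrix. Iserles has shown, by solving a recurrence in two
  indices, that this matrix is semi-separable of rank~2. In this paper we give a
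  short proof, which expresses every entry through the values of the polynomials
  at $\pm1$. It consists of a division by a linear factor and an integration by
  parts. We recover the explicit generators, correcting a sign and a
  normalisation in their original statement.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns a structured matrix that arises in spectral methods, and its
purpose is to derive the structure directly from the definition of orthogonal
polynomials.

\subsection{Spectral methods and W-functions}

A spectral method replaces a function by its coefficients in an orthonormal basis
and the derivative by a matrix. For time-dependent problems one would like this
matrix to be skew-symmetric, since this helps to secure stability. Under zero
Dirichlet conditions this is achieved by the \emph{W-functions}
$\varphi_n=\sqrt{w}\,p_n$ of \citet{iserles23}, where the weight $w$ vanishes at
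the endpoints and the $p_n$ are its orthonormal polynomials, with positive leading
coefficients. Until Section~4 we take the \emph{Jacobi weight}
\[
  w(x)=(1-x)^\alpha(1+x)^\beta,\qquad x\in(-1,1),\qquad \alpha,\beta>0,
\]
and our subject is the \emph{differentiation matrix}
\[
  \DDD_{m,n}=\int_{-1}^1\varphi_m'\varphi_n\dx,\qquad m,n\in\mathbb{Z}_+.
\]
The functions $w/(1\pm x)$ are integrable, while $w$ is absolutely continuous and
$w(\pm1)=0$. Hence the entries are finite and
$\DDD_{m,n}+\DDD_{n,m}=\int_{-1}^1(wp_mp_n)'\dx=0$.

\subsection{Semi-separability}

A matrix $\cA$ is \emph{semi-separable of rank} $r$ if $r$ is the largest rank of
a sub-matrix lying strictly on one side of its diagonal. We say that $\cA$ has
\emph{generators of order} $r$ if
\begin{equation}
  \label{gen}
  \cA_{m,n}=\sum_{i=1}^r\ga_m^{[i]}\gb_n^{[i]},\qquad m<n,
\end{equation}
and $\cA^\top$ has a representation of the same kind. The rank of
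semi-separability is then at most $r$. Although typically dense, such matrices
admit algorithms of linear complexity \citep{vandebril08,chen26}.

The differentiation matrices for Laguerre and ultraspherical weights were computed
in \citep{iserles23}. The main result of \citet[Theorems~2.2 and~3.1]{iserles25}
is that the Jacobi matrix $\DDD$ is semi-separable of rank~2 for all
$\alpha,\beta>0$, with explicit generators. His proof, the only one known to us,
obtains the first column by induction from relations between Jacobi polynomials
with different parameters. It then converts the three-term recurrence into a
recurrence in both $m$ and $n$ and verifies a closed-form solution by
substitution. The rank is read from the outcome.

Our proof needs no recurrence, no induction and no advance knowledge of the
answer. Its two ingredients are familiar in other settings. The first, extracting
the value of a polynomial from a Cauchy integral, is the classical device behind
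functions of the second kind \citep{szego75} and the product form of the inverse
of a tridiagonal matrix \citep{vandebril08}. The second is the value of
$\int_{-1}^1wp_n^2/(1\pm x)\dx$. Both occur in the work on ladder operators of
\citet[Section~2]{chen05}, who use the first for $m=n-1$ and $m=n$ and obtain the
second from their compatibility conditions. We evaluate it instead by an
integration by parts, of a kind customary in that subject. Our contribution is the
observation that these two facts, both proved below, determine all of $\DDD$.

\subsection{A plan of the paper}

In Section~2 we compute $\DDD$, and in Section~3 we read off its rank and its
generators. This completes the proof of the main result. The rest of Section~3
treats two companion statements of \citet{iserles25}. We shorten the proof of his
bound on the rank of a convergent product, and we show that $\DDD^2$ exists
entrywise precisely when $\alpha,\beta>1$. Section~4 comments on other weights.

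\section{The entries of the differentiation matrix}

We require just two properties of the $p_n$, both common to all weights in
$(-1,1)$. The first is their definition,
\begin{equation}
  \label{orth}
  \int_{-1}^1wp_n^2\dx=1,\qquad \int_{-1}^1wqp_n\dx=0
  \quad\text{for polynomials $q$ of degree $<n$}.
\end{equation}
The second is that their zeros lie in $(-1,1)$ \citep[Theorem~3.3.1]{szego75}, so
that
\begin{equation}
  \label{signs}
  p_n(1)>0,\qquad (-1)^np_n(-1)>0.
\end{equation}
Throughout, $\lambda_n=2n+\alpha+\beta+1$.

\begin{theorem}
  \label{th:entries}
  For all $\alpha,\beta>0$ and $0\leq m\leq n$,
  \begin{equation}
    \label{main}
    \DDD_{m,n}=-\DDD_{n,m}=\frac{\lambda_n}{4}
    \left[\frac{p_m(-1)}{p_n(-1)}-\frac{p_m(1)}{p_n(1)}\right].
  \end{equation}
\end{theorem}

\begin{proof}
  We have $\varphi_m'\varphi_n=wp_m'p_n+\frac12w'p_mp_n$, and the first term
  integrates to zero by \eqref{orth}. Therefore
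  \begin{equation}
    \label{split}
    \DDD_{m,n}=\frac{\beta}{2}\int_{-1}^1\frac{wp_mp_n}{1+x}\dx
      -\frac{\alpha}{2}\int_{-1}^1\frac{wp_mp_n}{1-x}\dx.
  \end{equation}
  The polynomial $p_m-[p_m(1)/p_n(1)]\,p_n$ vanishes at $1$, so its quotient by
  $1-x$ is a polynomial of degree $<n$. By \eqref{orth},
  \begin{equation}
    \label{divide}
    \int_{-1}^1\frac{wp_mp_n}{1-x}\dx
      =\frac{p_m(1)}{p_n(1)}\int_{-1}^1\frac{wp_n^2}{1-x}\dx.
  \end{equation}
  Next, $[(1+x)w]'=(\alpha+\beta+1)w-2\alpha w/(1-x)$, while $(1+x)p_n'-np_n$ has
  degree $<n$. Using $w(\pm1)=0$ and \eqref{orth},
  \begin{equation}
    \label{parts}
    0=\int_{-1}^1[(1+x)wp_n^2]'\dx
     =(\alpha+\beta+1)-2\alpha\int_{-1}^1\frac{wp_n^2}{1-x}\dx+2n.
  \end{equation}
  Together, \eqref{divide} and \eqref{parts} give the first of the identities
  \[
    \frac{\alpha}{2}\int_{-1}^1\frac{wp_mp_n}{1-x}\dx
      =\frac{\lambda_n}{4}\,\frac{p_m(1)}{p_n(1)},\qquad
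    \frac{\beta}{2}\int_{-1}^1\frac{wp_mp_n}{1+x}\dx
      =\frac{\lambda_n}{4}\,\frac{p_m(-1)}{p_n(-1)}.
  \]
  The second follows by the reflection $x\mapsto-x$, which exchanges $\alpha$ with
  $\beta$ and leaves $\lambda_n$ unchanged. Substitution in \eqref{split} yields
  \eqref{main}.
\end{proof}

\section{Rank and generators}

Each term of \eqref{main} is a function of $m$ times a function of $n$, so $\DDD$
has generators of order~2. To write them with Gamma functions we quote the norm
and the endpoint values of the Jacobi polynomials
\citep[(4.3.3), (4.1.1) and (4.1.4)]{szego75}:
$p_n=\kappa_n\PP_n^{(\alpha,\beta)}$, where
\begin{equation}
  \label{kappa}
  \kappa_n^2=\frac{\lambda_n\,n!\,\Gamma(n+\alpha+\beta+1)}
    {2^{\alpha+\beta+1}\Gamma(n+\alpha+1)\Gamma(n+\beta+1)},
\end{equation}
and $\PP_n^{(\alpha,\beta)}(1)=\binom{n+\alpha}{n}$,
$\PP_n^{(\alpha,\beta)}(-1)=(-1)^n\binom{n+\beta}{n}$. Thus, up to positive
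factors independent of $n$, the numbers $p_n(1)$ and $(-1)^np_n(-1)$ equal,
respectively,
\[
  u_n=\sqrt{\frac{\lambda_n\Gamma(n+\alpha+1)\Gamma(n+\alpha+\beta+1)}
    {n!\,\Gamma(n+\beta+1)}}
\]
and
\[
  v_n=\sqrt{\frac{\lambda_n\Gamma(n+\beta+1)\Gamma(n+\alpha+\beta+1)}
    {n!\,\Gamma(n+\alpha+1)}}.
\]

\begin{theorem}
  \label{th:rank}
  For all $\alpha,\beta>0$ the skew-symmetric matrix $\DDD$ is semi-separable of
  rank exactly~$2$. It has the form \eqref{gen} with
  \[
    \ga_m^{[1]}=\frac{(-1)^mv_m}{2},\quad
    \gb_n^{[1]}=\frac{(-1)^n\lambda_n}{2v_n},\qquad
    \ga_m^{[2]}=-\frac{u_m}{2},\quad
    \gb_n^{[2]}=\frac{\lambda_n}{2u_n},
  \]
  and both $[\ga^{[1]},\ga^{[2]}]$ and $[\gb^{[1]},\gb^{[2]}]$ have full rank.
\end{theorem}

\begin{proof}
  The representation is \eqref{main}, because the factors independent of $n$
  cancel in the ratios. In each of $[\ga^{[1]},\ga^{[2]}]$ and
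  $[\gb^{[1]},\gb^{[2]}]$ the first column alternates in sign and the second has
  constant sign, so any two consecutive rows are independent. The sub-matrix of
  $\DDD$ in rows $0,1$ and columns $2,3$ is therefore a product of two
  nonsingular $2\times2$ matrices, and rank~2 is attained.
\end{proof}

The main result is now proved. To obtain our generators from those printed in
\citep[Theorem~3.1]{iserles25}, multiply $\ga_m^{[i]}$ by $-\sqrt{m!}$ and
$\gb_n^{[i]}$ by $\sqrt{n!}$. The factorials arise because equation (2.2) of that
paper omits the $n!$ in \eqref{kappa}. An example confirms that both corrections
are needed. For $\alpha=\beta=2$ we have $p_0=\sqrt{15}/4$ and
$p_3=\sqrt{1155}\,x(3x^2-1)/8$, so by definition
\[
  \DDD_{0,3}=-\frac{15\sqrt{77}}{16}\int_{-1}^1x^2(3x^2-1)(1-x^2)\dx
  =-\frac12\sqrt{\frac{11}{7}}.
\]
This agrees with \eqref{main}, whereas the printed formula gives
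$+\frac12\sqrt{11/42}$. Moreover, $\Gamma(n+a)/\Gamma(n+b)\sim n^{a-b}$ implies
\begin{equation}
  \label{asym}
  u_n\sim\sqrt2\,n^{\alpha+1/2},\qquad v_n\sim\sqrt2\,n^{\beta+1/2},
  \qquad n\to\infty.
\end{equation}
Hence $\DDD_{n-1,n}\sim-n$ and, contrary to a passing remark in that paper, the
generators cannot all be chosen in $\ell_\infty$.

Higher derivatives lead to products of semi-separable matrices. The next statement
is Theorem~3.3 of \citet{iserles25}. For finite matrices such bounds belong to the
theory of quasiseparable matrices \citep{eidelman99}, where the block argument
below is standard.

\begin{theorem}
  \label{th:product}
  Let $\cA$ and $\cB$ be square matrices, finite or indexed by $\mathbb{Z}_+$,
  such that every sum $\sum_k\cA_{m,k}\cB_{k,n}$ converges. If they are
  semi-separable of ranks $s$ and $r$, then $\cA\cB$ is semi-separable of rank at
  most $r+s$. If they have generators of orders $s$ and $r$, then $\cA\cB$ has
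  generators of order $r+s$.
\end{theorem}

\begin{proof}
  By transposition it suffices to work above the diagonal. Split the indices into
  $\{0,\ldots,j\}$ and the remainder. In block notation
  $(\cA\cB)_{12}=\cA_{11}\cB_{12}+\cA_{12}\cB_{22}$, and the two terms have ranks
  at most $r$ and $s$. Since $j$ is arbitrary, the first claim follows.

  For the second, \eqref{gen} says that $\cA=UV^\top+L$ and $\cB=XY^\top+M$, where
  $U,V$ have $s$ columns, $X,Y$ have $r$ columns and $L,M$ are lower triangular.
  Reducing $s$ if necessary, we may assume that the columns of $U$ are
  independent. Every row of $V^\top$ is then a finite linear combination of rows
  of $\cA-L$. As the rows of $L$ have finite support, $V^\top\cB$ converges
  entrywise, and
  \[
    \cA\cB=U(V^\top\cB)+(LX)Y^\top+LM.
  \]
  The last term is lower triangular and the other two supply the generators.
\end{proof}

It is asserted in \citep{iserles25} that the series defining $\DDD^2$ converge for
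all $\alpha,\beta>0$. This is a consequence of the missing factorial. The correct
range, given next, agrees with the necessary condition in
\citep[Theorem~4]{iserles23}.

\begin{corollary}
  The series defining the entries of $\DDD^2$ all converge if and only if
  $\alpha,\beta>1$. In that case $\DDD^2$ has generators of order~$4$, and so is
  semi-separable of rank at most~$4$.
\end{corollary}

\begin{proof}
  Since $(\DDD^2)_{m,n}=-\sum_k\DDD_{m,k}\DDD_{n,k}$, all the series converge
  exactly when every row of $\DDD$ is in $\ell_2$. By \eqref{asym},
  $|\gb_k^{[1]}|\sim k^{1/2-\beta}/\sqrt2$ and
  $\gb_k^{[2]}\sim k^{1/2-\alpha}/\sqrt2$, so $\alpha,\beta>1$ is sufficient. For
  odd $k$ both terms $\ga_0^{[i]}\gb_k^{[i]}$ of $\DDD_{0,k}$ are negative and
  cannot cancel, so it is also necessary. Now apply Theorems~\ref{th:rank}
  and~\ref{th:product}.
\end{proof}

\section{Reflections on the origin of the rank}

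\citet{iserles25} asks whether the rank might be connected with the number of
parameters of the polynomials, as in the Askey scheme. Our proof points to the
poles of $w'/w$. Let $w$ be a positive weight in $(a,b)$ with
\[
  \frac{w'(x)}{w(x)}=c+\sum_{j=1}^r\frac{\gamma_j}{x-z_j},\qquad
  z_j\in\mathbb{R}\setminus(a,b).
\]
Suppose that, for every polynomial $q$, the product $wq$ tends to zero at both
endpoints and each $wq/(x-z_j)$ is integrable. Then $\DDD$ is skew-symmetric and
$\DDD_{m,n}=\frac12\int_a^bw'p_mp_n\dx$ for $m<n$, as before. Both $p_m$ and
$[p_m(x)-p_m(z_j)]/(x-z_j)$ are orthogonal to $p_n$, so
\[
  \DDD_{m,n}=\frac12\sum_{j=1}^r\gamma_j\,p_m(z_j)\int_a^b\frac{wp_n}{x-z_j}\dx,
  \qquad m<n,
\]
and the rank is at most $r$. The Laguerre weight $x^\alpha\mathrm{e}^{-x}$,
$\alpha>0$, gives one pole and the Jacobi weight gives two. This remains so for
$\alpha=\beta$: the rank~1 associated with the ultraspherical weight appears only
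after even and odd indices have been separated. On the other hand, the weight
$(1-x)^\alpha(1+x)^\beta\mathrm{e}^{cx}$ with $\alpha,\beta>0$ has three
parameters but only two poles, and its rank is at most~2.

\end{document}
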